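\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Dbb}{\mathbb D}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Jbb}{\mathbb J}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\Lscr}{\mathscr L}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Dscr}{\mathscr D}
\newcommand{\Bscr}{\mathscr B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\image}{im}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Log}{Log}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Jacobian of Matrix Spectral Factorization:\\ Self-Concordant Barriers and a Volume Formula}
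\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Zhu17} proved that the spectral factorization map of a stable, reachable filter bank with $n$ states and $m$ inputs has a nonvanishing Jacobian determinant. We compute this determinant. We then prove that minus the logarithm of its square is a self-concordant barrier for the associated cone of positive rational spectral densities, with parameter equal to the dimension of the cone. The same argument gives a second explicit barrier with parameter $2n-m$, less than twice the optimum. With a scalar prior, the spectral estimation problem is then solved to accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ Newton steps, uniformly in the data. For polynomials of degree one, the determinant gives the exact volume of the numerical radius unit ball of complex matrices.
\end{abstract}

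\section{Introduction}

This paper concerns the parameter cone of the approach to spectral estimation initiated in \citet{BGL00} and \citet{GL03}. The setup is the following. A stationary $m$-dimensional signal is passed through a filter bank
\[G(z)=(zI-A)^{-1}B,\]
about which we assume throughout that
\begin{itemize}
\item $A\in\Cbb^{n\times n}$ has its eigenvalues in the open unit disk $\Dbb$;
\item $B\in\Cbb^{n\times m}$ has rank $m$;
\item $(A,B)$ is reachable, so that $\int GG^*>0$.
\end{itemize}
Integrals written without a variable are taken over the unit circle $\Tbb$ against $d\theta/2\pi$. If the signal has spectral density $\Phi$, the output has covariance $\Gamma(\Phi):=\int G\Phi G^*$. The range of $\Gamma$ on continuous Hermitian functions is a subspace $\image\Gamma$ of the Hermitian matrices $\Hfrak_n$. Its real dimension is $m(2n-m)$ \citep[Proposition 3.1]{FPZ12}. The estimators of the theory are parametrized by the open convex cone
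\begin{equation}\label{cone}
\Lscr:=\{\Lambda\in\image\Gamma:\ Q_\Lambda:=G^*\Lambda G>0\text{ on }\Tbb\}.
\end{equation}
Special cases are the cone of positive matrix trigonometric polynomials of a given degree and the frequency domain inequalities of the Kalman--Yakubovich--Popov (KYP) lemma.

Computation in $\Lscr$ is delicate near the boundary. A common remedy is to factor $Q_\Lambda=(CG)^*(CG)$ and work with $C$, at the price of convexity; see \citet{Avventi11} and \citet{Zhu18}. Avventi showed that this change of variables is a homeomorphism. \citet{Zhu17} showed that the Jacobian determinant $J$ of $C\mapsto\Lambda$ never vanishes, so that it is a diffeomorphism.

In this work we compute $J$, and we show that it is itself the tool needed to handle the boundary. Our main result, Theorem \ref{thm_main}, says that
\begin{equation}\label{barriers}
F_J(\Lambda):=-\log J^2\qquad\text{and}\qquad
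F_\Sigma(\Lambda):=2\log\det\Sigma+\log\det(B^*\Sigma^{-1}B),
\end{equation}
where $\Sigma=\int GQ_\Lambda^{-1}G^*$, are self-concordant barriers for $\Lscr$ in the sense of \citet{NN94}. Their parameters are $m(2n-m)$ and $2n-m$. Both are obtained from a single spectral factorization and involve no auxiliary variables.

Several barriers for this cone have been studied. The semidefinite lifting has parameter $n$ but adds $(n-m)^2$ variables, and eliminating them leaves a function defined by an optimization problem. For this reason \citet{GHNV03} and \citet{PY19} work with the barrier of the dual cone. The universal barrier has parameter equal to the dimension \citep{LY21}; for scalar polynomials, \citet{Fay02} reduced it to a Pfaffian of double integrals. Convex barriers for KYP problems were built from frequency domain integrals by \citet{KM07}, and from the extremal solutions of a Riccati equation by \citet{GHSE23}. The latter construction is the closest relative of $F_\Sigma$. We know of no earlier proof of self-concordance for a barrier of this Riccati type, and of no earlier closed-form self-concordant barrier in the variable $\Lambda$ for general $n$ and $m$.

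The paper is arranged as follows. Section \ref{SecJac} computes the Jacobian and, in degree one, a volume. Section \ref{SecPhase} continues the spectral factorization analytically along a line and bounds the phases that appear outside the cone. Section \ref{SecMain} deduces the main result and applies it to estimation with a scalar prior.

\section{The factorization map and its Jacobian}\label{SecJac}

Set $N:=n-m$. Let $\Pi$ be the orthogonal projection of $\Hfrak_n$ onto $\image\Gamma$ for the inner product $\langle X,Y\rangle=\tr XY$. Its kernel is $\{X:G^*XG\equiv0\}$. Let $\Cfrak$ be the real vector space of $C\in\Cbb^{m\times n}$ such that $CB$ is lower triangular with real diagonal. Let $\Cscr_+\subset\Cfrak$ be the set where this diagonal is positive and $A-B(CB)^{-1}CA$ has its eigenvalues in $\Dbb$. By \citet[Theorem A.5.5]{Avventi11} and \citet{Zhu17}, the map
\begin{equation}\label{factmap}
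\Cscr_+\to\Lscr,\qquad C\mapsto\Lambda=\Pi(C^*C)
\end{equation}
is a diffeomorphism. We write $J$ for its Jacobian determinant in fixed bases, and regard $J$ as a function of $\Lambda$. We also attach to $\Lambda$ the objects
\[W:=zCG,\quad L:=CB,\quad V:=L^*L,\quad Z:=A-BL^{-1}CA,\quad \Sigma:=\int GQ_\Lambda^{-1}G^*.\]
Thus $Q_\Lambda=W^*W$. Since $CZ=0$, the spectrum of $Z$ consists of $m$ zeros and the eigenvalues $z_1,\dots,z_N$ of its restriction to $\ker C$. Empty products and determinants equal one.

The next identities are standard; \eqref{id1} is the maximum entropy formula of \citet{Geo02}.

\begin{lem}\label{lem_id}
For $\Lambda\in\Lscr$ and $z\in\Tbb$,
\begin{align}
V&=B^*\Sigma^{-1}B,\qquad Z=(I-BV^{-1}B^*\Sigma^{-1})A,\label{id1}\\
GQ_\Lambda^{-1}G^*&=(I-z^{-1}Z)^{-1}\Sigma+z\Sigma Z^*(I-zZ^*)^{-1},\label{id2}\\
|\det(zI-A)|^2\det Q_\Lambda&=\det V\,\det(I-z^{-1}Z)\det(I-zZ^*).\label{id3}
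\end{align}
\end{lem}
\begin{proof}
From $zG=AG+B$ we get $W=L+CAG$ and $GW^{-1}=(zI-Z)^{-1}BL^{-1}$. Expanding in powers of $z^{-1}$ gives \eqref{id2} and
\begin{equation}\label{stein}
\Sigma=Z\Sigma Z^*+BV^{-1}B^*.
\end{equation}
Multiplying \eqref{stein} by $C$ gives $C=L^{-*}B^*\Sigma^{-1}$, hence \eqref{id1}. Finally, $\det W=\det L\,\det(zI-Z)/\det(zI-A)$, which gives \eqref{id3}.
\end{proof}

For scalar polynomials, the following formula reduces to the classical expression of the Jacobian of multiplication as a resultant; cf.\ \citet{KT03} for real coefficients.

\begin{thm}\label{thm_jac}
There is a constant $c>0$, depending only on $(A,B)$ and the bases, such that
\begin{equation}\label{jac}
|J|=c\,R\prod_{i=1}^mL_{ii}^{2i-1},\qquad R:=(\det V)^N\prod_{i,j=1}^N(1-z_i\bar z_j).
\end{equation}
\end{thm}
\begin{proof}
If $Y\in\Hfrak_n$ and $YB=0$, then $zG=AG+B$ gives $G^*(Y-A^*YA)G\equiv0$. Such matrices $Y$ form a space of dimension $N^2=n^2-m(2n-m)$, and $Y\mapsto Y-A^*YA$ is injective. This map is therefore an isomorphism onto $\ker\Pi$. It follows that $J$ is a nonzero constant times the determinant of
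\begin{equation}\label{augmented}
(\delta C,Y)\mapsto C^*\delta C+\delta C^*C+Y-A^*YA\in\Hfrak_n,\qquad \delta C\in\Cfrak,\quad YB=0.
\end{equation}

A change of state coordinates alters only the constant. So we may assume that
\[B=\begin{bmatrix}0\\I\end{bmatrix},\quad C=[C_1\ \ L],\quad Y=\diag(Y_1,0),\qquad\text{and put}\quad T:=\begin{bmatrix}I&0\\-L^{-1}C_1&I\end{bmatrix}.\]
Write $\delta C\,T=[K\ \ \delta L]$. This substitution and the congruence by $T$ on $\Hfrak_n$ both have determinant one. We have $CT=[0\ \ L]$ and $T^*YT=Y$. The upper left block $Z_1$ of $AT$ is the matrix of $Z$ restricted to $\ker C$. After the congruence, the $(1,1)$, $(2,1)$ and $(2,2)$ blocks of \eqref{augmented} are
\[Y_1-Z_1^*Y_1Z_1,\qquad L^*K+\cdots,\qquad L^*\delta L+\delta L^*L+\cdots,\]
where the dots depend on $Y_1$ only.

The map is thus block triangular. Its first two diagonal blocks have real determinants $\prod(1-z_i\bar z_j)$ and $|\det L|^{2N}$. The third is triangular if the rows of $\delta L$ are taken from last to first, each starting with its diagonal entry. Row $i$ contributes $2L_{ii}\cdot L_{ii}^{2(i-1)}$.
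\end{proof}

We now put the functions \eqref{barriers} in a common form. Let $V_i$ be the principal submatrix of $V$ on the indices $i,\dots,m$, so that $\det V_i=\prod_{k\ge i}L_{kk}^2$. Fix $E\in\Cbb^{N\times n}$ of rank $N$ with $EB=0$, and set $D:=(E\Sigma E^*)^{-1}$. By Jacobi's identity for complementary minors, $\det(E\Sigma E^*)$ is a constant times $\det\Sigma\det V$. Hence, up to additive constants,
\begin{align}
-F_J&=\log\det V+2\log R+2\sum_{i=2}^m\log\det V_i,\label{FJ}\\
-F_\Sigma&=\log\det V+2\log\det D.\label{FS}
\end{align}
Both functions are real analytic on $\Lscr$, by \eqref{id1} and the analyticity of $\Sigma$. Scaling $\Lambda$ by $t>0$ scales $V$ and $D$ by $t$ and fixes $Z$. Therefore
\begin{equation}\label{homog}
F(t\Lambda)=F(\Lambda)-\nu\log t,\qquad
\nu=\begin{cases}m(2n-m)&\text{for }F=F_J,\\2n-m&\text{for }F=F_\Sigma.\end{cases}
\end{equation}

\begin{rem}
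No quadrature is needed to evaluate these functions. Let $P$ be the stabilizing solution of
\[P=A^*PA-A^*PB(B^*PB)^{-1}B^*PA+\Lambda.\]
Then $V=B^*PB$ and $Z=A-BV^{-1}B^*PA$ \citep{Zhu17}, and $\Sigma$ solves \eqref{stein}. Derivatives follow from Stein equations in $Z$, the first being $\delta P=Z^*\delta P\,Z+\delta\Lambda$.

For $A=0$ and $B=I$ we recover $F_\Sigma=-\log\det\Lambda$. For a scalar trigonometric polynomial $Q=V\prod_{i=1}^N|z-z_i|^2$ we get, up to a constant,
\[F_J=-(2N+1)\log V-2\sum_{i,j}\log|1-z_i\bar z_j|.\]
\end{rem}

\subsection{The volume in degree one}

Take $zG=[z^{-1}I\ \ I]^\top$. Then $\Lscr$ is the cone of positive polynomials $Q_0+Q_1z^{-1}+Q_1^*z$. Positivity means that $Q_0>0$ and that $2Q_0^{-1/2}Q_1Q_0^{-1/2}$ lies in the open unit ball of the numerical radius,
\[\Bscr_m:=\{T\in\Cbb^{m\times m}:\ |x^*Tx|<1\text{ for all unit vectors }x\}.\]
The proof below combines the Jacobian with the Schur decomposition method used for the spherical ensemble \citep{Kri09}, and with an expansion in the manner of \citet{dB55}. It is not needed in the later sections.

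\begin{thm}\label{thm_vol}
For Lebesgue measure on $\Cbb^{m\times m}\cong\Rbb^{2m^2}$,
\[\vol\Bscr_m=\pi^{m^2}\prod_{j=0}^{m-1}\Bigg[\frac{(m+j)!}{(2m+j)!}\sum_{i=-j}^{j}\binom{2m}{m+i}\Bigg].\]
\end{thm}
\begin{proof}
Write $W=L(I-z^{-1}\Theta)$. The eigenvalues of $\Theta$ are $z_1,\dots,z_m\in\Dbb$, and $Q_1=-V\Theta$, $Q_0=V+Q_1^*V^{-1}Q_1$. Passing through the variables $(V,Q_1)$ gives the Jacobian with its constant:
\[dQ_0\,dQ_1=(\det V)^{2m}\prod_{i,j}(1-z_i\bar z_j)\,dV\,d\Theta.\]
We use the complex Wishart integral
\[\int_{V>0}(\det V)^ke^{-\tr VH}dV=\gamma_k(\det H)^{-k-m},\qquad \gamma_k=\pi^{m(m-1)/2}\prod_{j=0}^{m-1}(k+j)!.\]
The section of the cone over $Q_0$ has volume $4^{-m^2}(\det Q_0)^{2m}\vol\Bscr_m$. Integrating $e^{-\tr Q_0}=e^{-\tr V(I+\Theta\Theta^*)}$ in both sets of variables, we obtain
\begin{equation}\label{volint}
4^{-m^2}\vol\Bscr_m=\int_{z_1,\dots,z_m\in\Dbb}\ \prod_{i,j}(1-z_i\bar z_j)\,\det(I+\Theta\Theta^*)^{-3m}\,d\Theta.
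\end{equation}
The measure $\det(I+\Theta\Theta^*)^{-3m}d\Theta$ on $\Cbb^{m\times m}$ has total mass $\pi^{m^2}\gamma_m/\gamma_{2m}$. To see this, insert the Wishart integral and integrate over $\Theta$ first.

Next we find the law of the eigenvalues under this measure. The Schur decomposition has Jacobian proportional to $|\Delta|^2$, where $\Delta=\prod_{i<j}(z_i-z_j)$. Let $T_k$ be the leading $k\times k$ block of the upper triangular factor. Let $u\in\Cbb^{k-1}$ be the part of its last column above $z_k$, and let $H_k=I+T_kT_k^*$. Then
\[\det H_k=\det H_{k-1}\,\big(1+|z_k|^2+u^*H_{k-1}^{-1}u\big).\]
Integrating $(\det H_k)^{-b}$ over $u$ therefore gives a constant times $(1+|z_k|^2)^{k-1-b}(\det H_{k-1})^{1-b}$. Starting from $k=m$ and $b=3m$, we find that the eigenvalue density is proportional to $|\Delta|^2\prod w(z_i)$, with $w(z)=(1+|z|^2)^{-2m-1}$.

Let $\mu_k$ and $\mu_k'$ be the area integrals of $|z|^{2k}w$ over $\Dbb$ and over $\Cbb$. The normalizing constant of the eigenvalue density is $m!\prod_{k<m}\mu_k'$. By the Vandermonde formula, $|\Delta|^2\prod(1-z_i\bar z_j)$ is, up to a fixed sign, the $2m\times2m$ determinant with columns
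\[(z_j^k)_{k=0}^{2m-1},\qquad(\bar z_j^{\,2m-1-k})_{k=0}^{2m-1},\qquad j=1,\dots,m.\]
Expand it and integrate over $\Dbb^m$ against $\prod w(z_i)$. As $w$ is radial, a term survives only if the two columns of each $j$ use a pair of rows $\{k,2m-1-k\}$. The result is $m!\prod_{k<m}(\mu_k-\mu_{2m-1-k})$, with the sign fixed by positivity.

Finally, the substitution $x=|z|^2/(1+|z|^2)$ turns $\mu_k$ and $\mu_{2m-1-k}$ into the integrals of $\pi x^k(1-x)^{2m-1-k}$ over $[0,\frac12]$ and $[\frac12,1]$. Their sum is $\mu_k'$. The binomial formula for the incomplete beta function gives
\[\frac{\mu_k-\mu_{2m-1-k}}{\mu_k'}=4^{-m}\sum_{k<l<2m-k}\binom{2m}{l}.\]
The right side of \eqref{volint} is the product of these ratios over $k=0,\dots,m-1$, times the total mass.
\end{proof}

For example, $\vol\Bscr_1=\pi$ and $\vol\Bscr_2=7\pi^4/20$.

\section{A spectral factorization with a complex parameter}\label{SecPhase}

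If $p$ is a hyperbolic polynomial, then $-\log p$ is self-concordant on its hyperbolicity cone \citep{Guler97}. The reason is that $p$ has only real roots along lines, and its phase jumps by at least $\pi$ where a line leaves the cone. The functions $e^{-F_J}$ and $e^{-F_\Sigma}$ are in general not polynomials, and they have branch cuts. We show in this section that their phases are nevertheless at least $\pi$ outside the cone.

Fix $\Lambda\in\Lscr$ and $X\in\image\Gamma$. With $W$ the spectral factor at $\Lambda$, put
\[U(\theta):=W^{-*}G^*XG\,W^{-1}\big|_{z=e^{i\theta}},\qquad Q_s:=G^*(s\Lambda-X)G=W^*(sI-U)W.\]
By Rellich's theorem \citep[Chapter II, Section 6]{Kato}, the eigenvalues of the Hermitian matrix $U(\theta)$ can be listed as real analytic functions $u_1,\dots,u_m$ on $\Rbb$. Let $\lambda_+$ be their largest value. For real $s$, we have $s\Lambda-X\in\Lscr$ exactly when $s>\lambda_+$. We let $s$ range over
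\[\Omega:=\{\Im s>0\}\cup(\lambda_+,\infty).\]

For a square matrix $H$, write $\Re H=(H+H^*)/2$ and $\Im H=(H-H^*)/2i$. If $\Im H>0$ or $H>0$, define $\log\det H:=\tr\Log H$ with the principal logarithm. Its imaginary part is denoted by $\arg\det H$.

\begin{lem}\label{lem_sector}
Let $H$ be $r\times r$ with $r\ge1$ and $\Im H>0$. Then $0<\arg\det H<r\pi$. If $\arg\det H\le\alpha<\pi/2$, then $\Im H\le\tan\alpha\,\Re H$.
\end{lem}
\begin{proof}
Let $h_1,\dots,h_r$ be the eigenvalues of $(\Im H)^{-1/2}(\Re H)(\Im H)^{-1/2}$. Then $\arg\det H=\sum\arg(h_j+i)$. Indeed, the two sides are continuous on the convex set $\{\Im H>0\}$, agree modulo $2\pi$, and agree at $H=iI$. Each term lies in $(0,\pi)$. If the sum is at most $\alpha$, then every $h_j\ge\cot\alpha$.
\end{proof}

For $s\in\Omega$ define
\begin{gather*}
\Sigma(s):=\int GQ_s^{-1}G^*,\qquad V(s):=B^*\Sigma^{-1}B,\qquad D(s):=(E\Sigma E^*)^{-1},\\
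Z(s):=(I-BV^{-1}B^*\Sigma^{-1})A,\qquad \tilde Z(s):=A^*(I-\Sigma^{-1}BV^{-1}B^*).
\end{gather*}
If $\Im s>0$, then $\Im(sI-U)^{-1}<0$, so $\Im\Sigma<0$. Hence $\Sigma^{-1}$, $V$, the $V_i$ and $D$ exist and have positive definite imaginary parts. All these functions are holomorphic near $\Omega$. For $s>\lambda_+$ they are the matrices attached to $s\Lambda-X$ in Section \ref{SecJac}, with $\tilde Z=Z^*$.

By the identity theorem, \eqref{id3} continues to
\begin{equation}\label{cid3}
|\det(zI-A)|^2\det Q_s=\det V\,\det(I-z^{-1}Z)\det(I-z\tilde Z),\qquad z\in\Tbb,\ s\in\Omega.
\end{equation}
The left side never vanishes and $\Omega$ is connected. So the eigenvalues of $Z$ and $\tilde Z$ remain in $\Dbb$, and \eqref{id2} continues to
\begin{equation}\label{cid2}
GQ_s^{-1}G^*=(I-z^{-1}Z)^{-1}\Sigma+z\Sigma\tilde Z(I-z\tilde Z)^{-1}.
\end{equation}
Since $B^*\Sigma^{-1}Z=0$ and $\tilde Z\Sigma^{-1}B=0$, both matrices have $m$ zero eigenvalues. Call the remaining ones $a_1,\dots,a_N$ and $b_1,\dots,b_N$. The function $\log R$ continues holomorphically as
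\[\log R(s):=N\log\det V+\tr\Log(I-Z\otimes\tilde Z)=N\log\det V+\sum_{j,k}\Log(1-a_kb_j).\]

\begin{lem}\label{lem_poisson}
Let $\beta_s$ be the harmonic function on $\Dbb$ with boundary values $\sum_i\arg(s-u_i(\theta))$. For $s\in\Omega$,
\[\arg\det V(s)=\beta_s(0),\qquad \Im\log R(s)=\sum_{k=1}^N\beta_s(a_k).\]
In particular, $0\le\Im\log R(s)\le mN\pi$.
\end{lem}
\begin{proof}
We claim that
\[\beta_s(w)=\arg\det V+\sum_j\arg(1-a_j\bar w)+\sum_j\arg(1-b_jw).\]
For $w\in\Tbb$ the two sides agree modulo $2\pi$ by \eqref{cid3}. They are continuous in $s$ and vanish for $s>\lambda_+$, so they are equal. Both are harmonic in $w$, which proves the claim.

Taking $w=0$ gives the first identity. For the second, sum over $w=a_k$ and note that $\sum_{j,k}\arg(1-a_j\bar a_k)=0$ by antisymmetry. The bounds follow from $0\le\beta_s\le m\pi$.
\end{proof}

Let $F$ be $F_J$ or $F_\Sigma$. Formulas \eqref{FJ} and \eqref{FS} now continue $-F(s\Lambda-X)$ to a holomorphic function $\varphi$ on $\Omega$. By the two lemmas, every term in these formulas has a bounded, nonnegative imaginary part.

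\begin{prop}\label{prop_phase}
For almost every $\lambda<\lambda_+$, we have $\lim_{\epsilon\downarrow0}\Im\varphi(\lambda+i\epsilon)\ge\pi$.
\end{prop}
\begin{proof}
A holomorphic function with nonnegative imaginary part on the upper half-plane has finite vertical limits almost everywhere. By polarization, the same holds for matrix functions. We may therefore assume that $\Sigma^{\pm1}$, $V^{\pm1}$, $D^{\pm1}$ and all terms of $\varphi$ have finite limits along $s=\lambda+i\epsilon$. The limits are marked by a subscript $0$.

We also discard the critical values of the $u_i$, and the values at which two nonidentical $u_i$ meet. By analyticity and the periodicity of $U$, there are only finitely many.

Suppose first that no $u_i$ takes the value $\lambda$. Then the largest eigenvalue of $U(\theta)$ exceeds $\lambda$ for every $\theta$. Hence $\lim\arg\det V=\lim\beta_s(0)\ge\pi$, which settles this case for both functions.

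Suppose now that $\lambda$ is attained. The number of eigenvalues of $U(\theta)$ above $\lambda$ is periodic in $\theta$, so not all crossings are downward. Thus some branch $u$ has $u(\theta_0)=\lambda$ and $\kappa:=u'(\theta_0)>0$. Set $x:=e^{i\theta_0}$. Every branch through $(\theta_0,\lambda)$ coincides with $u$. Solving $u(\theta)=s$ for complex $\theta$, we see that for small $\epsilon$ the only zero of the rational function $\det Q_s(z)$ in a fixed neighborhood of $x$ is
\[a(\epsilon)=\exp\big(i\theta_0-\epsilon/\kappa+O(\epsilon^2)\big)\in\Dbb.\]
By \eqref{cid3}, read as an identity between rational functions of $z$, this zero is one of the $a_k$. Moreover, no $1/b_j$ tends to $x$, since these zeros lie outside the disk. So $x$ is an eigenvalue of $Z_0$, and $I-x\tilde Z_0$ is invertible.

\emph{The function $F_J$.} By Lemma \ref{lem_poisson}, $\Im\log R\ge\beta_s(a(\epsilon))$. In the Poisson integral keep only the branch $u$, and substitute $\theta=\theta_0+\epsilon y/\kappa$. The Poisson density tends pointwise to $1/(\pi(1+y^2))$, and $\arg(s-u(\theta))$ tends to $\arg(i-y)$. Fatou's lemma gives
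\[\lim\Im\log R\ge\int_{\Rbb}\frac{\arg(i-y)}{\pi(1+y^2)}\,dy=\frac\pi2,\]
where we used $\arg(i-y)+\arg(i+y)=\pi$. In view of \eqref{FJ}, this is the claim.

\emph{The function $F_\Sigma$.} Let $v\ne0$ be a row vector with $vZ_0=xv$. Pass to the limit in \eqref{cid2} at points $z=e^{i\theta}\ne x$ near $x$. This gives
\[vGQ_\lambda^{-1}G^*v^*=\frac{z}{z-x}\,v\Sigma_0v^*+O(1)=\frac{v\Sigma_0v^*}{i(\theta-\theta_0)}+O(1)\qquad(\theta\to\theta_0).\]
The left side is real, because $Q_\lambda$ is Hermitian. Therefore $\Re(v\Sigma_0v^*)=0$.

Put $v':=v(I-BV_0^{-1}B^*\Sigma_0^{-1})$. Then $v'B=0$ and $v'A=xv$, so $v'=yE$ for some row $y\ne0$. Also $zv'G=xvG$, which implies $v'\Sigma(s)v'^*=v\Sigma(s)v^*$ for all $s$. Hence $\Re(yD_0^{-1}y^*)=0$. Equivalently, the nonzero row $y':=yD_0^{-1}$ satisfies $y'(\Re D_0)y'^*=0$.

If $\lim\arg\det D<\pi/2$, Lemma \ref{lem_sector} would give $0\le\Im D_0\le c\,\Re D_0$ for some $c>0$. Then $y'D_0=0$, contradicting the invertibility of $D_0$. So $\lim\arg\det D\ge\pi/2$, and \eqref{FS} gives the claim.
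\end{proof}

\section{Self-concordance}\label{SecMain}

Following \citet{NN94}, a convex $C^3$ function $F$ is \emph{self-concordant} if its derivatives along every line satisfy
\begin{equation}\label{sc}
|F'''|\le2(F'')^{3/2}.
\end{equation}
It is a \emph{$\nu$-normal barrier} for $\Lscr$ if it also tends to $+\infty$ at the boundary and satisfies $F(t\Lambda)=F(\Lambda)-\nu\log t$. Such a function is a self-concordant barrier with parameter $\nu$.

The link with Section \ref{SecPhase} is the representation of a function by its boundary phase, as in the exponential representation of \citet{AD57}.

\begin{thm}\label{thm_main}
For every filter bank satisfying the standing assumptions, $F_J$ is an $m(2n-m)$-normal barrier for $\Lscr$, and $F_\Sigma$ is a $(2n-m)$-normal barrier for $\Lscr$. For both functions, the second derivative at $\Lambda$ in the direction $X$ satisfies
\begin{equation}\label{dikin}
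F''\ge\max_\theta\|U(\theta)\|^2.
\end{equation}
\end{thm}
\begin{proof}
Homogeneity is \eqref{homog}. Fix $\Lambda$ and $X$, and put $g(s):=\varphi(s)-\nu\Log s+F(\Lambda)$. For large real $s$,
\[g(s)=F(\Lambda)-F(\Lambda-X/s).\]
So near infinity $g$ is a power series in $1/s$, with real coefficients and no constant term. Its imaginary part is bounded on the upper half-plane. It is therefore the Poisson integral of a bounded, compactly supported function $\pi\xi_X$, and
\[g(s)=\int_\Rbb\frac{\xi_X(\lambda)}{\lambda-s}\,d\lambda.\]
With $t=-1/s$ this reads, for small $t$,
\begin{equation}\label{rep}
F(\Lambda+tX)=F(\Lambda)-\int_\Rbb\frac{t\,\xi_X(\lambda)}{1+t\lambda}\,d\lambda.
\end{equation}

Let $\rho_X:=\max(\lambda_+,0)$. For $\lambda>0$, the number $\pi\xi_X(\lambda)$ is the boundary value of $\Im\varphi$. So Proposition \ref{prop_phase} gives
\begin{equation}\label{xi}
\xi_X\ge1\ \text{ a.e. on }(0,\rho_X),\qquad\xi_X=0\ \text{ on }(\rho_X,\infty).
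\end{equation}
The moments of $\xi_X$ are determined by \eqref{rep}, so $\xi_X(-\lambda)=-\xi_{-X}(\lambda)$ almost everywhere. In particular $\xi_X\le0$ on the negative axis. Differentiating \eqref{rep} at $t=0$, we get
\[F''=2\int_\Rbb\lambda\,\xi_X\,d\lambda\ \ge\ \rho_X^2+\rho_{-X}^2,\qquad F'''=-6\int_\Rbb\lambda^2\xi_X\,d\lambda.\]
This proves convexity and \eqref{dikin}.

To prove \eqref{sc}, write $\rho=\rho_X$. If $\rho=0$, then $-F'''\le0$. Otherwise put
\[\eta:=\rho^{-2}\int_0^\rho\lambda(\xi_X-1)\,d\lambda\ge0.\]
Then $F''\ge\rho^2(1+2\eta)$. Since $\xi_X-1\ge0$ and $\lambda^2\le\rho\lambda$ on $(0,\rho)$, Bernoulli's inequality gives
\[-F'''\le6\int_0^\rho\lambda^2\xi_X\,d\lambda\le2\rho^3(1+3\eta)\le2\rho^3(1+2\eta)^{3/2}\le2(F'')^{3/2}.\]
Replacing $X$ by $-X$ gives the other half of \eqref{sc}.

It remains to check the boundary behavior. Let $\bar\Lambda\in\partial\Lscr$ and $X=\Lambda-\bar\Lambda$, so that $\rho_X=1$. Both sides of \eqref{rep} are analytic for $-1<t\le0$, so the identity holds there. By \eqref{xi}, it gives $F(\Lambda+tX)\ge-\log(1+t)-O(1)$ as $t\downarrow-1$. The limit of a convex function along a segment from an interior point equals its lower limit at the endpoint \citep[Theorem 7.5]{Rock}. Hence $F\to+\infty$ at $\bar\Lambda$.
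\end{proof}

Restriction to an affine subspace that meets the cone preserves self-concordance and the bound on the parameter. The theorem therefore also covers real coefficients and additional linear constraints. The next result shows how much room is left in it.

\begin{prop}\label{prop_opt}
Every $\nu$-normal barrier for $\Lscr$ has $\nu\ge n$. If $n>m$ and $0<c<1$, then neither $cF_J$ nor $cF_\Sigma$ is self-concordant.
\end{prop}
\begin{proof}
The closure of $\Lscr$ contains $\Pi(Y)$ for every $Y\ge0$, and by \eqref{factmap} every element of $\Lscr$ has this form. So the dual cone is $\{S\in\image\Gamma:S\ge0\}$. Choose a basis $g_1,\dots,g_n$ of $\Cbb^n$ among the vectors $G(z)u$ with $z\in\Tbb$ and $u\in\Cbb^m$. The matrices $g_jg_j^*$ are orthogonal to $\ker\Pi$, so they lie in $\image\Gamma$. Their span meets the interior of the dual cone in an open $n$-dimensional orthant. The conjugate of a $\nu$-normal barrier is a $\nu$-normal barrier for the dual cone, and a barrier for this orthant has parameter at least $n$ \citep[Theorem 2.4.4 and Proposition 2.3.6]{NN94}. Thus $\nu\ge n$.

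For the second claim, use pole placement to choose $\bar C$ with $\bar CB=I$ such that $A-B\bar CA$ has the simple eigenvalue $1$ and all others in $\Dbb$. Then $\Lambda_\epsilon:=\Pi(\bar C^*\bar C+\epsilon I)$ tends to the boundary as $\epsilon\downarrow0$, and $\det Q_{\Lambda_\epsilon}\asymp\theta^2+\epsilon$ for $|\theta|\le\pi$.

Along this ray $C$ is bounded, because $\int\tr Q_\Lambda=\tr C(\int GG^*)C^*$. By \eqref{id3}, $\log\det V=\int\log\det Q_\Lambda$ is bounded too. Hence so are $V^{\pm1}$ and $Z$. Again by \eqref{id3}, exactly one eigenvalue $z_1$ approaches $\Tbb$, and $1-|z_1|\asymp\sqrt\epsilon$. So $R\asymp\sqrt\epsilon$. Splitting off this eigenvalue in \eqref{stein} writes $\Sigma$ as a bounded matrix plus a rank one matrix of size $O(\epsilon^{-1/2})$.

Both functions are therefore at most $\log(1/\epsilon)+O(1)$. On the other hand, the Dikin ellipsoid of a self-concordant barrier lies in its domain. Its second derivative along the ray is then at least $\epsilon^{-2}$, so it is at least $\log(1/\epsilon)-O(1)$. This excludes $c<1$.
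\end{proof}

\subsection{Estimation with a scalar prior}

Let $\hat\Sigma\in\image\Gamma$ be positive definite. Let $\psi$ be a positive continuous scalar prior, normalized so that $\int\psi=1$. The estimation problem asks for $\Lambda\in\Lscr$ such that
\[\int\psi\,GQ_\Lambda^{-1}G^*=\hat\Sigma.\]
It has a unique solution $\Lambda_\star$ \citep{FPZ10,Zhu17}. This is the stationary point, hence the minimizer, of the convex function
\[\Jbb(\Lambda):=\langle\Lambda,\hat\Sigma\rangle-\int\psi\log\det Q_\Lambda.\]
The gap $\Jbb(\Lambda)-\Jbb(\Lambda_\star)$ is the $\psi$-weighted Itakura--Saito divergence between the two spectral densities.

\begin{cor}\label{cor_newton}
Let $n\ge2$ and $0<\varepsilon<1$. A path-following method started at $\Lambda_0:=\frac mn\Pi(\hat\Sigma^{-1})$ finds $\Lambda\in\Lscr$ with $\Jbb(\Lambda)-\Jbb(\Lambda_\star)\le\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ exact Newton steps. The implied constant is absolute. In particular, it does not depend on $G$, $\hat\Sigma$ or $\psi$.
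\end{cor}
\begin{proof}
We work on the slice $\Dscr:=\{\Lambda\in\Lscr:\langle\Lambda,\hat\Sigma\rangle=m\}$, which contains $\Lambda_0$ and $\Lambda_\star$. For $\Lambda\in\Dscr$ we have $\tr C\hat\Sigma C^*=m$, so $C^*C\le m\hat\Sigma^{-1}$. Hence $\Dscr$ is bounded and $(n\Lambda_0-\Lambda)/(n-1)\in\overline\Dscr$. The symmetry coefficient of $\Dscr$ about $\Lambda_0$ is thus at least $1/n$.

Let $F=F_\Sigma$, $\nu=2n-m$ and $F_\tau:=\tau\Jbb+F$. Along a line, $\Jbb''=\int\psi\tr U^2$ and $\Jbb'''=-2\int\psi\tr U^3$. By \eqref{sc} and \eqref{dikin},
\[|F_\tau'''|\le2(F'')^{1/2}(\tau\Jbb''+F'')\le2(F_\tau'')^{3/2}.\]
So every $F_\tau$ with $\tau\ge0$ is self-concordant. On $\Dscr$, the function $F_1$ differs by a constant from the $2n$-normal barrier $F-\int\psi\log\det Q_\Lambda$.

For a barrier with parameter $\vartheta$ on a bounded domain, and a starting point with symmetry coefficient $\sigma$, the preliminary phase of the barrier method reaches Newton decrement at most $1/9$ in $O(\sqrt\vartheta\log(2\vartheta/\sigma))$ steps \citep[Section 2.4]{Ren01}. Applied to $F_1$, this takes $O(\sqrt n\log n)$ steps.

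The rest uses the standard estimates in \citet[Sections 4.1--4.2]{Nes04}. Suppose the decrement of $F_\tau$ is at most $1/9$, and let $\tau'=(1+r)\tau$ with $r=1/(8\sqrt\nu)$. Then $\nabla F_{\tau'}=(1+r)\nabla F_\tau-r\nabla F$, and $\nabla^2F_{\tau'}\ge\nabla^2F_\tau\ge\nabla^2F$. So the decrement of $F_{\tau'}$ is at most $(1+r)/9+r\sqrt\nu\le1/4$. One Newton step brings it back to at most $1/9$.

The minimizer $\Lambda_\tau$ of $F_\tau$ on $\Dscr$ has gap at most $\nu/\tau$. At a point $\Lambda$ with decrement at most $1/9$, we have $F_\tau(\Lambda)-F_\tau(\Lambda_\tau)\le1/81$ and $F(\Lambda_\tau)-F(\Lambda)\le\sqrt\nu/7$. Its gap is therefore at most $2\nu/\tau$. It suffices to reach $\tau=2\nu/\varepsilon$.
\end{proof}

Each step also needs the gradient and Hessian of $\Jbb$, as does any Newton method for this problem. The lifted semidefinite barrier has a parameter of the same order; the gain here is that the Newton systems involve $\Lambda$ alone.

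\section{Conclusion}

We have computed the Jacobian determinant of matrix spectral factorization and shown that it defines a self-concordant barrier for the cone \eqref{cone}. A companion barrier has parameter less than twice the optimum. The volume was evaluated only in degree one, and the bound on Newton steps covers only scalar priors. We do not know whether some barrier computable from one spectral factorization attains the parameter $n$ for every filter bank.

\end{document}
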